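# An Exact Circle Criterion for Switching in a Positive Linear System with a Bottleneck Entrance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bottleneck entrance that is throttled by the total content of the linear system behind it. This system may be infinite-dimensional. Its impulse response is nonincreasing and integrable, with Laplace transform $H$. For a single compartment, it is known that no periodic inflow has a higher throughput than the constant inflow with the same mean. We determine when this remains true. No periodic policy that switches between two levels $0\le\sigma_1<\sigma_2$ outperforms its own mean if and only if $\operatorname{Re}H(i\omega)+\sigma_1|H(i\omega)|^2\ge0$ for all $\omega$. The throughput ratio never exceeds a sharp universal constant, approximately $1.2984$.

For networks of bottlenecks whose kinetics have convex reciprocals, we give a passivity condition that makes constant rates optimal under upper bounds on the mean rates. It contains the recent no-gain inequalities for the ribosome flow model. At a regular steady state of a network without memory, in which all rates are modulated, the condition is also necessary.

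**Index Terms:** Entrainment, switched systems, circle criterion, passivity, ribosome flow model, traffic systems.

## I. Introduction

Many transport processes admit new material more slowly as they fill up. This is true of cars entering a road segment, ribosomes binding to an mRNA molecule, and passengers entering a security check. The offered inflow is often periodic, and one may ask whether its timing can be used to raise the throughput.

Sadeghi, Ali Al-Radhawi, Margaliot and Sontag [1] studied the scalar bottleneck $\dot x=\sigma(t)(1-x)-\lambda x$ followed by a Hurwitz positive linear system. They proved that switching between two levels, placed symmetrically about the mean, never outperforms the constant inflow. In their cascade the linear system does not act back on the entrance. Here we close the loop:

$$
r(t)=\sigma(t)(1-x(t)),\qquad x(t)=(h*r)(t):=\int_0^\infty h(\tau)r(t-\tau)\,d\tau. \tag{1}
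$$

The offered inflow is $\sigma$, the admitted flow is $r$, and the occupancy is $x$. The *retention kernel* $h(\tau)$ is the fraction of material still present $\tau$ time units after admission. We assume that $h(\tau)=\Pr(S>\tau)$ for a residence time $S>0$ with finite mean $m=\int_0^\infty h$. The model in [1] is the case $h(\tau)=e^{-\lambda\tau}$.

A first application is the *compartmental system*

$$
\dot z=Az+br,\qquad x=\mathbf 1^Tz, \tag{2}
$$

with $A$ Hurwitz and Metzler, $\mathbf 1^TA\le0$, $b\ge0$ and $\mathbf 1^Tb=1$. Every Hurwitz positive state equation with $b\ne0$ satisfies these conditions after a diagonal rescaling of the state.

A second application is a road segment described by a hyperbolic PDE with a bottleneck at its boundary, a direction proposed in [1]:

$$
\partial_tz+\partial_\ell z=0,\qquad z(t,0)=r(t),\qquad x(t)=\int_0^m z(t,\ell)\,d\ell. \tag{3}
$$

Here $h$ is the indicator function of $[0,m)$.

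The theorem in [1] has been extended several times. Katriel [2] proved it for all integrable periodic inflows by means of an exact loss identity. After partial results in [3], Massas and Margaliot [4] proved that periodic rates never increase production in the $n$-site ribosome flow model (RFM). Zhou [5] extended this to a class of nonlinear hindrance laws and found laws for which it fails. Both proofs use a weighted dissipation identity along the chain. Refs. [1] and [4] ask how to recognize the systems in which periodic operation can help.

Model (1) also describes a single-server loss system with periodic Poisson arrivals. Ross [6] conjectured that nonstationary arrivals increase losses in queues of finite capacity, and Heyman [7] gave a counterexample. Thus the mere possibility of a gain in loss models is known.

We give an exact criterion for a gain in (1) and determine its largest possible size. We then treat networks with arbitrary stoichiometry and kinetics with convex reciprocals. There we obtain a sufficient condition for optimality that contains the no-gain inequalities of [4] and [5, Thm. 3.5], and that is exact at regular steady states of networks without memory. Our loss identities extend those of [2], [4] and [5]. Our necessary conditions are instances of the $\Pi$-test [8] and of Goh's condition [9]. These classical tests are local, whereas our conclusions hold for all amplitudes.

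Section II sets up the problem. Section III states the results for (1), and Section IV proves them. Section V is devoted to networks.

## II. Problem Formulation for the Closed-Loop System

Write $\operatorname{ave}(f)$ for the mean of a periodic function. An *inflow* is a nonnegative function $\sigma$, of any period $T>0$, that is integrable over a period and has mean $\bar\sigma:=\operatorname{ave}(\sigma)>0$. A *switching inflow* takes two values.

By Lemma 4 below, (1) has a unique continuous $T$-periodic solution $x$, and we always work with this solution. For (2) it attracts all solutions with $z(0)\ge0$ and $x(0)\le1$. Indeed, $(1-x,z)$ is the law of a finite Markov chain which, from every state, is in the vacant state one period later with positive probability.

A constant inflow $\nu$ has throughput $R(\nu):=\nu/(1+m\nu)$, which increases with $\nu$. Put $r^*:=R(\bar\sigma)$ and $x^*:=mr^*$. We study

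$$
J(\sigma):=\operatorname{ave}(r)/R(\bar\sigma),
$$

so each inflow is compared with its own mean. The outflow has the same mean as $r$. Passing it through a further Hurwitz system with positive DC gain, as in [1], does not change this ratio.

Let $H$ be the Laplace transform of $h$, so that $sH(s)=1-\mathbb Ee^{-sS}$. Define the *critical inflow*

$$
\kappa:=\sup\{-\operatorname{Re}(1/H(i\omega)):\ \omega\in\mathbb R,\ H(i\omega)\ne0\}\in[-1/m,\infty].
$$

The inequality $\sigma_1\ge\kappa$ is equivalent to

$$
\operatorname{Re}H(i\omega)+\sigma_1|H(i\omega)|^2\ge0\quad\text{for all }\omega\in\mathbb R. \tag{4}
$$

For $\sigma_1=0$ this says that $H$ is positive real. For $\sigma_1>0$ it says that the Nyquist plot avoids the open disk with diameter $[-1/\sigma_1,0]$, as in the circle criterion of absolute stability theory [10, Ch. 7].

## III. Periodic Gain of the Closed-Loop System

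Our main result for (1) is the following.

**Theorem 1.** *Let $h$ be a retention kernel.*

*(a) If $\kappa<\infty$, then every inflow satisfies*

$$
R(\bar\sigma)-\operatorname{ave}(r)\ge\operatorname{ave}\big((\sigma-\kappa)(x-x^*)^2\big).
$$

*(b) If $0\le\sigma_1<\bar\sigma<\sigma_2$ and $\bar\sigma<\kappa$, then some inflow with values in $\{\sigma_1,\sigma_2\}$, mean $\bar\sigma$, and finitely many switchings per period has $J>1$.*

*Consequently, for any $0\le\sigma_1<\sigma_2$, the following are equivalent:*

1. *$J\le1$ for every inflow with values in $\{\sigma_1,\sigma_2\}$.*
2. *$J\le1$ for every inflow with values in $[\sigma_1,\infty)$.*
3. *The circle condition (4) holds.*

For $h(\tau)=e^{-\lambda\tau}$ we have $\kappa=-\lambda$, and part (a) gives the periodic results of [1] and [2]. The next theorem bounds the gain when (4) fails.

**Theorem 2.** *Put $\rho:=m\bar\sigma$. For every retention kernel and every inflow,*

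$$
J(\sigma)\le(1+1/\rho)(1-e^{-\rho}). \tag{5}
$$

*For each $m$ and $\bar\sigma$, the right-hand side is the supremum of $J$ over switching inflows in (3). It is also the supremum over compartmental systems (2) with strictly positive switching inflows.*

The bound is largest at the positive root $\rho\approx1.793$ of $e^\rho=1+\rho+\rho^2$, where it is approximately $1.2984$.

Now prescribe the mean and allow the inflow to be arbitrarily small at times. For (2), the function $1/H(s)-s$ is the Laplace transform of a finite signed measure $M$, as shown in Section IV-E. Let $\|M\|$ be its total variation.

**Theorem 3.** *Consider a compartmental system (2).*

*(a) Every inflow with $\bar\sigma\ge6\|M\|$ has $J\le1$.*

*(b) If $\kappa>0$ and the supremum defining $\kappa$ is attained, then some inflow with $\bar\sigma>\kappa$ has $J>1$.*

Thus the conclusion of [1] holds for every compartmental system in sufficiently heavy traffic. Part (b) shows that checking (4) at the mean, instead of at the lower level, is not enough.

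**Example 1.** We examine $\kappa$ in four cases.

*Convex kernels.* Here $\operatorname{Re}H(i\omega)\ge0$ by Pólya's criterion, so no inflow has $J>1$.

*Two compartments.* Write $H(s)=(s+a)/(s^2+a_1s+a_0)$. Then $a_0>0$, $a=ma_0$, and $a_1-a=-h'(0)\ge0$. The sign of $\operatorname{Re}H(i\omega)$ is that of $aa_0+(a_1-a)\omega^2>0$. Again no inflow has $J>1$.

*A chain of $n\ge3$ compartments.* With rates $\lambda_1,\dots,\lambda_n$,

$$
\omega\operatorname{Re}H(i\omega)=\operatorname{Im}\prod_{j=1}^n\frac{\lambda_j}{\lambda_j-i\omega}.
$$

The argument of the product increases from $0$ to $n\pi/2>\pi$, so $\kappa>0$. Switching therefore helps in light traffic. For three equal rates,

$$
\frac1{H(s)}=s+\frac{\lambda^3}{s^2+3\lambda s+3\lambda^2},\qquad \kappa=\frac{2\sqrt3-3}{9}\,\lambda,
$$

and the supremum is attained at $\omega^2=(3+3\sqrt3)\lambda^2$.

*The road segment (3).* Here $\operatorname{Re}(1/H(i\omega))=(\omega/2)\cot(m\omega/2)$, so $\kappa=\infty$. For every mean and every pair of levels around it, some switching policy outperforms the constant inflow.

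## IV. Proofs of Theorems 1–3

Throughout this section $v:=1-x$ is the vacancy. For a periodic integrable $f$, put $(Pf)(t):=\mathbb Ef(t-S)$. The operator $P$ preserves positivity and means. Since $(h*f)(t)=\mathbb E\int_{t-S}^tf$, the function $h*f$ is absolutely continuous, and

$$
(h*f)'=f-Pf,\qquad \operatorname{ave}(h*f)=m\operatorname{ave}(f). \tag{6}
$$

### A. Periodic Solutions

We begin with two lemmas on the solutions of (1).

**Lemma 4.** *For each $T$-periodic inflow, (1) has exactly one continuous $T$-periodic solution, and $0\le x<1$.*

*Proof.* We must solve $v+h*(\sigma v)=1$. If $\|u\|_\infty\le1$, then $|h*(\sigma u)|\le\bar\sigma(m+T)$ and $|(h*(\sigma u))'|\le\sigma+P\sigma$. By the Arzelà–Ascoli theorem, $u\mapsto h*(\sigma u)$ is a compact operator on the continuous $T$-periodic functions.

Suppose that $u+h*(\sigma u)$ is constant. By (6), $u'=-\sigma u+P(\sigma u)$, and so

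$$
|u|'\le-\sigma|u|+P(\sigma|u|)\quad\text{a.e.}
$$

Both sides have mean zero, so equality holds. In particular $|u|'\ge-\sigma|u|$. By periodicity, either $u\equiv0$ or $u$ never vanishes. In the second case $u+h*(\sigma u)$ has the same strict sign as $u$.

The homogeneous equation therefore has only the zero solution, and the Fredholm alternative gives a unique $v$. The same sign argument gives $v>0$, and then $x=h*(\sigma v)\ge0$. ∎

**Lemma 5.** *Let retention kernels $h_N$ converge in $L^1$ to a retention kernel $h$. Let uniformly bounded $T$-periodic inflows $\sigma_N$ converge weak-$*$ to an inflow $\sigma$. Then $\operatorname{ave}(r_N)\to\operatorname{ave}(r)$.*

*Proof.* By Lemma 4 and (6), the vacancies $v_N$ are uniformly bounded and uniformly Lipschitz. Every subsequence thus has a further subsequence converging uniformly to some $u$. Along it, $r_N\to\sigma u$ weak-$*$ and $h_N*r_N\to h*(\sigma u)$ pointwise. Hence $u+h*(\sigma u)=1$, and $u=v$ by uniqueness. ∎

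### B. Arbitrary Inflows

The following identity reduces to Katriel's [2] when $h$ is exponential.

**Proposition 6.** *With $\tilde x:=x-x^*$ and $\tilde r:=r-r^*$,*

$$
r^*-\operatorname{ave}(r)=\operatorname{ave}(\sigma\tilde x^2)+\operatorname{ave}(\tilde r\tilde x). \tag{7}
$$

*Proof.* Put $\bar r:=\operatorname{ave}(r)$ and $v^*:=1-mr^*$. Since $r=\sigma v$ and $r^*=\bar\sigma v^*$,

$$
\begin{aligned}
\operatorname{ave}(\sigma\tilde x^2)&=\operatorname{ave}(rv)-2v^*\bar r+r^*v^*,\\
\operatorname{ave}(\tilde r\tilde x)&=-\operatorname{ave}(rv)+v^*\bar r+r^*\operatorname{ave}(v)-r^*v^*.
\end{aligned}
$$

By (6), the sum is $r^*(1-m\bar r)-(1-mr^*)\bar r=r^*-\bar r$. ∎

Let $\hat r_k$ be the Fourier coefficients of $\tilde r$, and let $H_k:=H(2\pi ik/T)$. The function $\tilde x=h*\tilde r$ is continuous, so its Fejér means converge uniformly. Hence $\operatorname{ave}((\tilde r+\kappa\tilde x)\tilde x)$ is the Cesàro sum of

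$$
\sum_{k\in\mathbb Z}\big(\operatorname{Re}H_k+\kappa|H_k|^2\big)|\hat r_k|^2.
$$

All terms are nonnegative. Together with (7), this proves Theorem 1(a).

### C. Inflows with Finitely Many Switchings

To construct a gain, we prescribe the vacancy and solve for the inflow. Let $w$ be a real trigonometric polynomial with mean zero and $|w|<1$, such that $H$ does not vanish at its frequencies. Let $Zw$ be the trigonometric polynomial with the same frequencies that satisfies $h*Zw=w$. For $\nu>\max|Zw|$, define

$$
\sigma_{\nu,w}:=\frac{\nu-Zw}{1+w}. \tag{8}
$$

Substitution in (1) shows that the periodic solution is

$$
v=\frac{1+w}{1+m\nu},\qquad r=\frac{\nu-Zw}{1+m\nu}.
$$

Its throughput is $R(\nu)$. Therefore

$$
J(\sigma_{\nu,w})>1\quad\Longleftrightarrow\quad\operatorname{ave}(\sigma_{\nu,w})<\nu. \tag{9}
$$

Assume that $\bar\sigma<\kappa$. Since $H(0)>0$, there is $\omega>0$ with $1/H(i\omega)=-\gamma+i\beta$ and $\gamma>\bar\sigma$. Take $w=\alpha\cos\omega t$ with $0<\alpha<1$. Then $Zw=-\gamma w+(\beta/\omega)\dot w$. The function $\dot w/(1+w)$ has mean zero, so

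$$
\operatorname{ave}(\sigma_{\nu,w})=\gamma+(\nu-\gamma)\operatorname{ave}\Big(\frac1{1+w}\Big)=\gamma-\frac{\gamma-\nu}{\sqrt{1-\alpha^2}}.
$$

Choose $\nu:=\gamma-(\gamma-\bar\sigma)\sqrt{1-\alpha^2}$. The mean is then exactly $\bar\sigma$, while $\nu>\bar\sigma$. As $\alpha\to0$, the function (8) tends uniformly to $\bar\sigma$. For small $\alpha$ it is therefore an inflow with values in $(\sigma_1,\sigma_2)$, and it has $J>1$ by (9).

Divide its period into $N$ equal cells. On each cell, use $\sigma_2$ and then $\sigma_1$, choosing the switching time so that the integral over the cell is unchanged. These inflows have mean $\bar\sigma$ and converge weak-$*$ to (8). By Lemma 5 they have $J>1$ for large $N$. This proves Theorem 1(b).

In the final assertion, (a) gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. If statement 3 fails, apply (b) with $\sigma_1<\bar\sigma<\min\{\kappa,\sigma_2\}$. Theorem 1 follows. ∎

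### D. The Largest Gain

The argument is an analytic form of the standard comparison between a loss system and an infinite-server queue. Fix $t$, and for $\theta\le t$ put

$$
X(\theta):=\int_{-\infty}^\theta h(t-u)r(u)\,du.
$$

Then $X(-\infty)=0$ and $X(t)=x(t)$. Since $h$ is nonincreasing, $X(\theta)\le x(\theta)<1$. Thus

$$
X'(\theta)=h(t-\theta)\sigma(\theta)(1-x(\theta))\le h(t-\theta)\sigma(\theta)(1-X(\theta)).
$$

Integrating gives $1-x(t)\ge\exp(-(h*\sigma)(t))$. By (6) and Jensen's inequality, $1-m\operatorname{ave}(r)\ge e^{-\rho}$, which is (5).

For sharpness, consider (3). Let $0<\eta<m$ and $T=m+\eta$. Take $\sigma=\bar\sigma T/\eta$ on $[0,\eta)$ and $\sigma=0$ on $[\eta,T)$. Then $r=0$ on $[-m,0)$, so $x(t)=\int_0^tr$ for $0\le t\le\eta$. On this interval $\dot x=\sigma(1-x)$ and $x(0)=0$. Hence

$$
\operatorname{ave}(r)=\frac{1-e^{-\bar\sigma T}}T\longrightarrow\frac{1-e^{-\rho}}m\quad\text{as }\eta\to0.
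$$

Finally, fix $\eta$ and replace $\sigma$ by $(1-1/N)\sigma+\bar\sigma/N$. Replace (3) by a chain of $N$ compartments with rates $N/m$. Its residence time $S_N$ has mean $m$ and variance $m^2/N$, so $\|h_N-h\|_1=\mathbb E|S_N-m|\le m/\sqrt N$. Lemma 5 now gives the last assertion of Theorem 2. ∎

### E. Inflows with a Prescribed Mean

For (2), $S$ has a density. Thus $|\mathbb Ee^{-sS}|<1$ when $\operatorname{Re}s\ge0$ and $s\ne0$. Since also $H(0)=m$, the rational function $H$ has no zeros in the closed right half-plane. At infinity, $H(s)=1/s+O(1/s^2)$. It follows that $1/H(s)-s$ is proper and stable, so it is the transform of a finite signed measure $M$. Comparing Fourier coefficients gives $r=\dot x+M*x$.

*Proof of Theorem 3(a).* Put $\bar v:=\operatorname{ave}(v)$, $\nu:=\operatorname{ave}(r)/\bar v$ and $w:=v/\bar v-1$. Then $\operatorname{ave}(r)=R(\nu)$, $\operatorname{ave}(w)=0$, $w>-1$, and

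$$
\sigma=\frac{\nu-\dot w-M*w}{1+w}.
$$

The numerator equals $r/\bar v$ and is nonnegative. For $u>-1$, define

$$
\phi(u):=\frac{|u|}{1+|u|},\qquad d(u):=|u|\phi(u),\qquad f(u):=u-d(u).
$$

We have $1/(1+u)=1-u+u^2/(1+u)\ge1-f(u)$. The functions $\dot w(1-f(w))$, $M*w$ and $w$ have mean zero. Therefore

$$
\bar\sigma\ge\nu+\nu\operatorname{ave}(d(w))+\operatorname{ave}\big((M*w)f(w)\big).
$$

Now $f(u)=\phi(u)$ for $u\ge0$, and $|f(u)|=(1+2|u|)\phi(u)\le3\phi(u)$ for $-1<u<0$. Since $\phi(u)$ increases with $|u|$,

$$
|u_1f(u_2)|\le3|u_1|\phi(u_2)\le3\big(d(u_1)+d(u_2)\big).
$$

Apply this with $u_1=w(t-\tau)$ and $u_2=w(t)$, average over $t$, and integrate against $|M|(d\tau)$. We obtain

$$
\bar\sigma\ge\nu+(\nu-6\|M\|)\operatorname{ave}(d(w)).
$$

If $J>1$, then $\nu>\bar\sigma\ge6\|M\|$, which contradicts this inequality. ∎

*Proof of Theorem 3(b).* Let $1/H(i\omega)=-\kappa+i\beta$ with $\omega>0$. The rational function $G(s):=1/H(s)+\kappa-\beta s/\omega$ satisfies $G(i\omega)=0$ and $G(0)>0$. Hence $G(ik\omega)\ne0$ for some integer $k\ge2$. Take

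$$
w=\alpha\cos\omega t+\eta\operatorname{Re}\big(e^{ik\omega t}/G(ik\omega)\big).
$$

Then $Zw=-\kappa w+(\beta/\omega)\dot w+\eta\cos k\omega t$. With $I_j:=\operatorname{ave}(\cos(j\omega t)/(1+w))$, formula (8) gives

$$
\operatorname{ave}(\sigma_{\kappa+\theta,w})=\kappa+\theta I_0-\eta I_k.
$$

At $\eta=0$, the Fourier series of the Poisson kernel gives

$$
I_k=\frac{1}{\sqrt{1-\alpha^2}}\Big(\frac{\sqrt{1-\alpha^2}-1}{\alpha}\Big)^k\ne0.
$$

Choose a small $\alpha>0$, and then a small $\eta$, so that $|w|<1$, $|Zw|<\kappa$ and $\eta I_k>0$. Jensen's inequality gives $I_0>1$. For $\eta I_k/I_0<\theta<\eta I_k/(I_0-1)$, the mean inflow lies strictly between $\kappa$ and $\kappa+\theta$. The claim follows from (9). ∎

## V. Periodic Gain of Bottleneck Networks

We now couple $q$ entrances through a linear system that may also conserve material:

$$
r_j=\sigma_j(t)\Phi_j(x),\qquad x=\xi+h*r,\qquad\dot\xi=Br,\qquad\xi\in\xi_0+\operatorname{range}B. \tag{10}
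$$

Here $B\in\mathbb R^{n\times q}$ is arbitrary, and $h$ is any real integrable $n\times q$ kernel, with transform $H$. The transfer matrix from $r$ to $x$ is $F(s):=B/s+H(s)$. The network has *no memory* if $h=0$.

We assume that each $\psi_j:=1/\Phi_j$ is positive, $C^2$ and convex on an open convex set $\Omega$. This holds for all positive log-concave $C^2$ kinetics, including mass-action and Michaelis–Menten laws. The rates $\sigma_j$ are bounded, measurable, nonnegative and jointly periodic. We consider all solutions of the same period that stay in $\Omega$. The throughput is $c^T\operatorname{ave}(r)$ for a fixed vector $c$.

The mean of any such solution lies in the $q$-dimensional affine space

$$
\mathcal E:=\{(x,r):\ Br=0,\ x-H(0)r\in\xi_0+\operatorname{range}B\}.
$$

Put $\Theta(x,r):=(r_j\psi_j(x))_{j}$, so that $\sigma=\Theta(x,r)$ along solutions. Fix a steady state $(x^*,r^*)\in\mathcal E$ with $x^*\in\Omega$ and all $r_j^*>0$. Its rates are $\bar\sigma:=\Theta(x^*,r^*)$. We call it *optimal* if no periodic solution with $\operatorname{ave}(\sigma)\le\bar\sigma$, componentwise, has a larger throughput.

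A *multiplier* is a vector $p$ for which the restriction of

$$
L(x,r):=p^T\Theta(x,r)-c^Tr
$$

to $\mathcal E$ is stationary at $(x^*,r^*)$. The steady state is *regular* if the derivative of $\Theta|_{\mathcal E}$ is invertible there. In that case there is exactly one multiplier, namely the gradient of the steady-state throughput with respect to the constant rates.

Let $K$ be the matrix with rows $p_j\nabla\psi_j(x^*)^T$, and put

$$
D_j(x):=\psi_j(x)-\psi_j(x^*)-\nabla\psi_j(x^*)^T(x-x^*)\ge0.
$$

For the chains in [4] and [5], the next identity reduces to their dissipation identities.

**Proposition 7.** *Let $p$ be a multiplier. With $\tilde x:=x-x^*$ and $\tilde r:=r-r^*$, every periodic solution satisfies*

$$
c^T(r^*-\operatorname{ave}(r))=p^T(\bar\sigma-\operatorname{ave}(\sigma))+\operatorname{ave}(\tilde r^TK\tilde x)+\sum_jp_j\operatorname{ave}(r_jD_j(x)). \tag{11}
$$

*Proof.* Let $dL$ be the derivative of $L$ at $(x^*,r^*)$. The definition of $D_j$ gives

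$$
L(x,r)-L(x^*,r^*)=dL(\tilde x,\tilde r)+\tilde r^TK\tilde x+\sum_jp_jr_jD_j(x).
$$

The mean of $(\tilde x,\tilde r)$ is tangent to $\mathcal E$, so the term $dL$ has mean zero. Averaging gives (11). ∎

Below, $\dagger$ denotes conjugate transposition.

**Theorem 8.** *Consider (10) under the assumptions above.*

*(a) The steady state is optimal if it has a multiplier $p\ge0$ such that*

$$
\operatorname{Re}\big(\zeta^\dagger KF(i\omega)\zeta\big)\ge0\quad\text{for all }\omega>0,\ \zeta\in\mathbb C^q. \tag{12}
$$

*(b) Suppose that $h=0$ and that the steady state is regular. Then it is optimal if and only if*

$$
p\ge0\quad\text{and}\quad KB\text{ is symmetric}.
$$

*If $KB$ is not symmetric, then at every sufficiently high frequency there is a periodic solution with larger throughput whose rates are positive, arbitrarily close to $\bar\sigma$, and of mean exactly $\bar\sigma$.*

*Proof.* (a) By (11), it suffices to show that $\operatorname{ave}(\tilde r^TK\tilde x)\ge0$. Let $\hat r_k,\hat x_k$ be the Fourier coefficients of $\tilde r,\tilde x$. For $k\ne0$ we have $\hat x_k=F(2\pi ik/T)\hat r_k$. By (12) and conjugation, these harmonics contribute nonnegative terms to Parseval's formula.

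It remains to consider $k=0$. Multiplying (12) by $\omega$ and letting $\omega\downarrow0$ gives $\operatorname{Im}(\zeta^\dagger KB\zeta)\ge0$ for all $\zeta$. Conjugating $\zeta$ reverses the sign, so this quantity vanishes identically and $KB$ is symmetric.

Now $B\hat r_0=0$, and $\hat x_0=Bu+H(0)\hat r_0$ for some $u$. Symmetry gives $\hat r_0^TKBu=u^TKB\hat r_0=0$. Taking $\zeta=\hat r_0$ in (12) and letting $\omega\downarrow0$ gives $\hat r_0^TKH(0)\hat r_0\ge0$. Hence $\hat r_0^TK\hat x_0\ge0$.

(b) If $h=0$ and $KB$ is symmetric, then (12) holds with equality, so sufficiency follows from (a). If some $p_j<0$, a slightly smaller constant rate $\sigma_j$ gives a better steady state.

Suppose that $KB$ is not symmetric. Choose $\zeta$ with $\operatorname{Im}(\zeta^\dagger KB\zeta)=-1$, and fix $\omega>0$. For $(x^\circ,r^\circ)\in\mathcal E$ near $(x^*,r^*)$ and small $\varepsilon$, set

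$$
r=r^\circ+\varepsilon\operatorname{Re}(\zeta e^{i\omega t}),\qquad
x=x^\circ+\varepsilon\operatorname{Re}\Big(\frac{B\zeta}{i\omega}e^{i\omega t}\Big),\qquad
\sigma=\Theta(x,r).
$$

This is a periodic solution of (10) with positive rates.

The mean of $\sigma$ is a $C^2$ function of $(x^\circ,r^\circ,\varepsilon)$. At $\varepsilon=0$ it equals $\Theta(x^\circ,r^\circ)$, and its $\varepsilon$-derivative vanishes. By regularity and the implicit function theorem, we can choose $(x^\circ,r^\circ)=(x^*,r^*)+O(\varepsilon^2)$ so that $\operatorname{ave}(\sigma)=\bar\sigma$. With $C:=\frac12\sum_jp_jr_j^*\nabla^2\psi_j(x^*)$, identity (11) becomes

$$
c^T(r^*-\operatorname{ave}(r))=\frac{\varepsilon^2}2\Big(-\frac1\omega+\frac{(B\zeta)^\dagger C(B\zeta)}{\omega^2}\Big)+o(\varepsilon^2).
$$

For each $\omega>(B\zeta)^\dagger C(B\zeta)$, this is negative for small $\varepsilon\ne0$. ∎

Our first application is a chain in which each transition may depend on its own past flow:

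$$
\dot x_j=r_{j-1}-r_j\quad(1\le j\le n),\qquad
r_j=\sigma_j\Phi_j(x_j,x_{j+1},y_j),\quad y_j=h_j*r_j\quad(0\le j\le n).
$$

Here $x_0=1$, $x_{n+1}=0$, the $h_j$ are integrable with transforms $H_j$, and the throughput is $\operatorname{ave}(r_n)$.

**Corollary 9.** *Assume that the $\psi_j=1/\Phi_j$ are as above and that $\operatorname{Re}H_j(i\omega)\ge0$ for all $j$ and $\omega$. A steady state with positive flow is optimal if, at that state,*

$$
\partial_{x_j}\psi_j<0<\partial_{x_j}\psi_{j-1}\quad(1\le j\le n),\qquad\partial_{y_j}\psi_j\ge0\quad(0\le j\le n).
$$

*Proof.* The space $\mathcal E$ is parametrized by $x_1,\dots,x_n$ and the common flow $\varrho$, with $y_j=H_j(0)\varrho$. The multiplier equations are

$$
p_{j-1}\partial_{x_j}\psi_{j-1}=-p_j\partial_{x_j}\psi_j=:\beta_j,\qquad
\sum_jp_j\big(\psi_j+\varrho H_j(0)\partial_{y_j}\psi_j\big)=1.
$$

The sign assumptions give a positive solution. Moreover,

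$$
\zeta^\dagger KF(i\omega)\zeta=\frac1{i\omega}\sum_{j=1}^n\beta_j|\zeta_{j-1}-\zeta_j|^2+\sum_{j=0}^np_j(\partial_{y_j}\psi_j)H_j(i\omega)|\zeta_j|^2
$$

has nonnegative real part. Theorem 8(a) applies. ∎

The choice $\Phi_j=x_j(1-x_{j+1})$ gives the inequality of [4]. For $\Phi_j=x_j(1-g(x_{j+1}))$ with $g'>0$, we have $\psi_j=W(x_{j+1})^2/x_j$, where $W=(1-g)^{-1/2}$. This is convex when $W$ is convex, which gives the inequality of [5, Thm. 3.5].

The corollary also covers kinetics that are not products, and models with memory such as $\Phi_j=x_j(1-x_{j+1})(1-y_j)$. In the latter, each step uses a local resource, for example a tRNA species. There is no gain if the recharging kernel is convex or has at most two compartments.

Our second application is the RFM on a ring [11], where the answer depends on the operating point. The model is $\dot x_j=r_{j-1}-r_j$ with $r_j=\sigma_jx_j(1-x_{j+1})$, indices taken modulo $n$, and a fixed total density.

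**Corollary 10.** *For $n\ge3$, a steady state $e\in(0,1)^n$ of the ring with positive rates is optimal if and only if*

$$
\prod_{j=1}^ne_j=\prod_{j=1}^n(1-e_j).
$$

*Otherwise, some positive periodic rates with the same means give a larger flow. In particular, for equal mean rates there is a gain at every density in $(0,1)$ except $1/2$.*

*Proof.* Let $Q$ generate the Markov chain that jumps from $j$ to $j-1$ at rate $1/e_j$, and to $j+1$ at rate $1/(1-e_{j+1})$. Let $\pi$ be its stationary law, which is positive. Differentiation shows that $\nabla\psi_j(e)^TB$ is $-\psi_j(e)$ times the $j$th row of $Q$. If $\varrho$ is the steady flow, then on a tangent vector $(Bu,\theta\mathbf 1)$ of $\mathcal E$,

$$
d\Theta_j=\psi_j(e)\big(\theta-\varrho(Qu)_j\big).
$$

With $p_j:=\pi_j/\psi_j(e)$ we get $p^Td\Theta=\theta$, so $p$ is a positive multiplier. If $d\Theta=0$, then $\theta=0$ and $Qu=0$. Hence $u$ is constant and $Bu=0$, which proves regularity.

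Finally, $KB=-\operatorname{diag}(\pi)Q$ is symmetric exactly when the Markov chain is reversible. By Kolmogorov's cycle criterion, this is the stated equality. Apply Theorem 8(b). ∎

## VI. Conclusion

When a bottleneck is throttled by the linear system behind it, a circle condition at the lower switching level decides whether some policy outperforms its own mean. Three compartments are needed for a gain, and the gain is always below 30%. For networks without memory whose kinetics have convex reciprocals, optimality of a regular steady state is decided by first derivatives at that state.

Two questions remain open. For a single prescribed mean, Theorems 1 and 3 do not determine exactly which means between $\kappa$ and $6\|M\|$ admit a gain. For networks with memory, Theorem 8 gives only a sufficient condition, and an exact counterpart of Theorem 1 would be of interest.
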